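# Vanishing Latent Bias Forces Spurious Minima, Except on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic density power divergence (LDPD) ignores distant outliers, but in location-scale models its sample objective is unbounded below. The density power divergence (DPD) has a sensible global minimizer, which distant outliers bias. The bridge divergences were built to combine the merits of the two. We ask whether any $M$-estimator can do so in the normal model. In dimension two or more, none can: every loss that satisfies the approximate Pythagorean relation of the LDPD, uniformly in the parameter, has breakdown point zero. More generally, the breakdown point is at most a constant times the residual effect of distant outliers. Neither smoothness nor equivariance is assumed. In dimension one the same failure occurs if the effect of an outlier at distance $R$ is $O(1/R)$, and this exponent is sharp. For each $b\in(0,1)$ we give an explicit loss whose global minimizer has latent bias $O(R^{b-1})$ and positive breakdown point. As $b\to0$, its breakdown point tends to $1/2$ and its efficiency tends to one.

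## 1 Introduction

Given a model $\{f_\theta\}$ and a sample $X_1,\dots,X_n$, the bridge divergence estimators of Kuchibhotla et al. (2019) minimize
$$
\log\Big(\lambda+\bar\lambda\int f_\theta^{1+\alpha}\Big)-\frac{1+\alpha}{\alpha}\log\Big(\lambda+\frac{\bar\lambda}{n}\sum_{i=1}^n f_\theta^\alpha(X_i)\Big),\tag{1.1}
$$
where $\alpha>0$, $0\le\lambda<1$ and $\bar\lambda=1-\lambda$. The case $\lambda=0$ is the LDPD of Jones et al. (2001). After rescaling, the limit $\lambda\to1$ is the DPD of Basu et al. (1998). Each objective (1.1) is an increasing function of an average $n^{-1}\sum_i L(X_i,\theta)$; see Kobayashi (2025). In this paper an *$M$-estimator* means a global minimizer of such an average.

The two ends of the bridge have opposite defects. Fujisawa and Eguchi (2008) showed that the LDPD obeys an approximate Pythagorean relation. Its *latent bias*, the asymptotic bias caused by a fixed proportion of outliers, therefore vanishes as the outliers recede. Kuchibhotla et al. (2019) pointed out that this describes only a local minimizer: in location-scale models, (1.1) is unbounded below on every sample. They traced the spurious minima to the logarithm. The DPD escapes them, but its latent bias does not vanish.

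Later work stays within density power families. Kanamori and Fujisawa (2014) showed that the LDPD is the only redescending member of their Bregman–Hölder class. Kobayashi (2025) extended this to a class containing the bridge family. Nikai and Muroya (2026) showed that the LDPD has no minimizer in the multivariate normal model, even with an off-diagonal lasso penalty, and restored existence with a further, non-equivariant penalty.

This suggests a question that does not seem to have been asked. *Are the spurious minima caused by the Pythagorean relation itself, whatever the form of the divergence?* For the normal model on $\mathbb R^d$ our findings are as follows.

1. For $d\ge2$ they are. Every Pythagorean loss has breakdown point zero, and one added point breaks it down on almost every sample. If the loss is also affine invariant, its objective is unbounded below on every sample.
2. For $d\ge2$ the breakdown point is at most a constant times the residual effect of distant outliers. This linear order is attained.
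3. For $d=1$ the conclusions in item 1 hold if the effect of an outlier at distance $R$ is $O(1/R)$.
4. For $d=1$ they fail for every smaller exponent. A counterexample is the loss
$$
\ell(x;\mu,\tau)=\frac{(x-\mu)^2+\tau^2/2}{\{(x-\mu)^2+\tau^2\}^{1-b/2}},\qquad 0<b<1,\tag{1.2}
$$
with $\tau$ a fixed multiple of the standard deviation. Its global minimizer has vanishing latent bias at every contamination level below $1/2$, so no root selection is needed.

Section 2 defines Pythagorean losses and Section 3 develops the tools. Section 4 proves items 1–3, Section 5 proves item 4, and Section 6 discusses the scope of the results.

## 2 Pythagorean Losses

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, and put $\theta_0=(0,I)$. We write $F_\theta=N_d(\mu,\Sigma)$, $f_\theta$ for its density, and $|x|_\theta=|\Sigma^{-1/2}(x-\mu)|$.

Let $\operatorname{dist}$ denote the Fisher–Rao distance. Invertible affine maps $T$ of $\mathbb R^d$ act transitively on $\Theta$ by isometries, and closed balls are compact. By the Cauchy–Schwarz inequality, $\int|f_\theta-f_{\theta'}|\le\operatorname{dist}(\theta,\theta')$. When $\Sigma$ is diagonal, shifting one mean by $t$ standard deviations is a path of length $|t|$, and halving one standard deviation is a path of length $\sqrt2\log2<1$.

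A *loss* is a Borel function $L(x,\theta)=L_\theta(x)$ whose differences $L_{\theta'}-L_\theta$ are bounded in $x$ and which is Fisher consistent:
$$
D(\theta,\theta'):=\int(L_{\theta'}-L_\theta)\,dF_\theta>0\qquad\text{for }\theta'\ne\theta .
$$
Its objective at a distribution $G$ is $M_G(\theta)=\int(L_\theta-L_{\theta_0})\,dG$. The *breakdown point* $\varepsilon^*(G)$ is the supremum of those $\varepsilon$ for which $M_{(1-\varepsilon)G+\varepsilon Q}$ has global minimizers for every $Q$, all lying in one compact subset of $\Theta$. It is zero if there is no such $\varepsilon$.

For $r\ge1$ let $\mathcal P_r=\{(\theta,\theta'):1/r\le\operatorname{dist}(\theta,\theta')\le r\}$, and set
$$
\eta_r(R)=\sup\left\{\frac{|L_{\theta'}(x)-L_\theta(x)|}{D(\theta,\theta')}:\ (\theta,\theta')\in\mathcal P_r,\ |x|_\theta\ge R\right\}.
$$
This function is nonincreasing in $R$. Its limit $\eta_r(\infty)$ measures the residual effect of distant outliers.

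**Definition 2.1.** A loss is *regular* if $\eta_r(0)<\infty$ for every $r$. A regular loss is *Pythagorean* if $\eta_r(\infty)=0$ for every $r$. It is Pythagorean *of order* $s>0$ if $\eta_r(R)=O(R^{-s})$ for every $r$.

To explain the name, let $G=(1-\varepsilon)F_\theta+\varepsilon Q$ with $Q$ carried by $\{|x|_\theta\ge R\}$. For $(\theta,\theta')\in\mathcal P_r$,
$$
\big|M_G(\theta')-M_G(\theta)-(1-\varepsilon)D(\theta,\theta')\big|\le\varepsilon\,\eta_r(R)\,D(\theta,\theta').
$$
This is the relation of Fujisawa and Eguchi (2008), written for an additive objective and with an error that is uniform in $\theta$.

In the spirit of Kanamori and Fujisawa (2014), we call $L$ *affine invariant of degree $b\in\mathbb R$* if, for all $T$,
$$
L(Tx,T\theta')-L(Tx,T\theta)=|\det T|^b\{L(x,\theta')-L(x,\theta)\}.
$$
For such losses the usual redescending condition suffices for Definition 2.1.

**Proposition 2.1.** *Let $L$ be affine invariant and continuously differentiable in $\theta$, and suppose that $\psi(x)=\nabla L(x,\theta_0)$ is bounded. Then there are constants $C_r$ such that*
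$$
\eta_r(R)\le C_r\sup\{|\psi(z)|:\ |z|\ge R/C_r-C_r\}.
$$
*Thus $L$ is Pythagorean if $\psi(x)\to0$ as $|x|\to\infty$, and is of order $s$ if $\psi(x)=O(|x|^{-s})$.*

*Proof.* By invariance we may take $\theta=\theta_0$. The gradient of $L(x,\cdot)$ at $T\theta_0$ has Fisher–Rao norm $|\det T|^b|\psi(T^{-1}x)|$, and the maps $T$ with $\operatorname{dist}(\theta_0,T\theta_0)\le r$ form a compact set. Integration along a geodesic bounds the numerator in $\eta_r$. It also shows that $D(\theta_0,\cdot)$ is continuous, so the denominator is bounded away from zero. ∎

**Remark 2.1.** The LDPD corresponds to $L(x,\theta)=-(\det\Sigma)^{-\alpha/(2+2\alpha)}e^{-\alpha|x|_\theta^2/2}$. It is affine invariant of negative degree and Pythagorean of every order. ⋄

## 3 Properties of Regular Losses

Throughout this section $L$ is regular. The positive constants $c,C,C_r$ may change from line to line, and depend on $L$ only through upper bounds for the numbers $\eta_r(0)$. Put
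$$
\Delta(\theta,\theta')=\sup_x|L_\theta(x)-L_{\theta'}(x)|.
$$
This is a universally measurable metric on $\Theta$. We have $D\le\Delta$ everywhere, and $\Delta\le\eta_r(0)D$ on $\mathcal P_r$.

### 3.1 The Local Size of a Loss

For $\theta=(\mu,\Sigma)$ let $\theta^+=(\mu,\nu^2\Sigma)$, where the constant $\nu>1$ is chosen so that $\operatorname{dist}(\theta,\theta^+)=2$. Define
$$
m(\theta)=D(\theta,\theta^+),\qquad \eta(R)=\eta_3(R/\nu).
$$

**Lemma 3.1.** *(a) If $(\theta,\theta')\in\mathcal P_r$, then $D(\theta,\theta')$ and $D(\theta',\theta)$ lie between $m(\theta)/C_r$ and $C_rm(\theta)$.*

*(b) If $\operatorname{dist}(\theta,\theta')\le1$, then $m(\theta')\le Cm(\theta)$ and $|L_{\theta'}(x)-L_\theta(x)|\le Cm(\theta)\,\eta(|x|_\theta)$ for all $x$.*

*Proof.* Let $K=\eta_r(0)$, $(\theta_1,\theta)\in\mathcal P_r$ and $\operatorname{dist}(\theta_1,\theta_2)\le1/(2K)$. Then
$$
D(\theta_1,\theta_2)\le D(\theta_1,\theta_2)+D(\theta_2,\theta_1)=\int(L_{\theta_2}-L_{\theta_1})(f_{\theta_1}-f_{\theta_2})\le\frac{\Delta(\theta_1,\theta_2)}{2K}.
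$$
It follows that
$$
\Delta(\theta_1,\theta)\le KD(\theta_1,\theta)\le K\Delta(\theta_2,\theta)+KD(\theta_1,\theta_2)\le K\Delta(\theta_2,\theta)+\tfrac12\{\Delta(\theta_1,\theta)+\Delta(\theta_2,\theta)\},
$$
and hence
$$
\Delta(\theta_1,\theta)\le(2K+1)\,\Delta(\theta_2,\theta).\tag{3.1}
$$

Take $r\ge2$. The compact set $\{\theta':(\theta_0,\theta')\in\mathcal P_r\}$ contains $\theta_0^+$ and lies in a compact connected subset of $\Theta\setminus\{\theta_0\}$. Any two points of that subset are joined within it by a bounded number of steps to which (3.1) applies, with a larger value of $r$. Affine maps carry these chains from $\theta_0$ to any $\theta$. So $\Delta(\theta,\theta')$ and $\Delta(\theta,\theta^+)$ are comparable on $\mathcal P_r$, which gives (a).

For (b), both $(\theta^+,\theta)$ and $(\theta^+,\theta')$ belong to $\mathcal P_3$. By (a), the numbers $m(\theta)$, $m(\theta^+)$ and $m(\theta')$ are comparable. Moreover,
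$$
|L_{\theta'}(x)-L_\theta(x)|\le\eta_3(|x|_{\theta^+})\{D(\theta^+,\theta)+D(\theta^+,\theta')\},
$$
and $|x|_{\theta^+}=|x|_\theta/\nu$. ∎

### 3.2 An Exact Pythagorean Relation

A normal distribution is a mixture of narrower ones. We iterate this fact in two coordinates, in a discrete version of the stochastic localization of Eldan (2013). Let $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ be independent standard normal variables, and put
$$
U_j=\tfrac{\sqrt3}{2}\sum_{i<j}2^{-i}\xi_i,\qquad V_k=\tfrac{\sqrt3}{2}\sum_{i<k}2^{-i}\zeta_i .
$$
For $j,k\ge0$, let $\theta_{j,k}$ have mean $(U_j,V_k,0,\dots,0)$ and covariance $\operatorname{diag}(4^{-j},4^{-k},1,\dots,1)$. Set
$$
a_{j,k}=\mathbb E\,m(\theta_{j,k}).
$$
When $d=1$ we keep only the first coordinate and take $k=0$.

**Lemma 3.2.** *Let $\theta=\theta_{j,k}$. Let $(\theta',\xi)$ be either $(\theta_{j+1,k},\xi_j)$ or $(\theta_{j,k+1},\zeta_k)$. Then $a_{j,k}<\infty$ and*
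$$
c\,a_{j,k}\le\mathbb E D(\theta',\theta)\le\mathbb E\Delta(\theta,\theta')\le Ca_{j,k}.\tag{3.2}
$$
*If $\vartheta$ is a random parameter such that $(\theta,\vartheta)$ is independent of $\xi$ and $\mathbb E\Delta(\theta,\vartheta)<\infty$, then*
$$
\mathbb E D(\theta',\vartheta)=\mathbb E D(\theta',\theta)+\mathbb E D(\theta,\vartheta).\tag{3.3}
$$
*If $G$ has a density, there are numbers $\omega_n$ with $\limsup_n\omega_n\le\eta_3(\infty)$ such that*
$$
\mathbb E|M_G(\theta')-M_G(\theta)|\le C\omega_{j+k}\,a_{j,k}.\tag{3.4}
$$

*Proof.* Pass from $\theta$ to $\theta'$ by first shifting the mean and then halving the standard deviation. This takes $N\le|\xi|+2$ steps of length at most one. Each step starts from a parameter with the same covariance as $\theta$. By Lemma 3.1(b), $m(\theta')\le C^Nm(\theta)$ and $\Delta(\theta,\theta')\le NC^Nm(\theta)$. Since $\xi$ is independent of $\theta$ and has all exponential moments, we obtain $a_{j,k}<\infty$ by induction, together with the upper bound in (3.2). On the event $|\xi|\le1$ the pair $(\theta,\theta')$ lies in a fixed $\mathcal P_r$, so Lemma 3.1(a) gives the lower bound.

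For (3.3), write
$$
D(\theta',\vartheta)=D(\theta',\theta)+\int(L_\vartheta-L_\theta)\,dF_{\theta'},
$$
and note that the average of $F_{\theta'}$ over $\xi$ is $F_\theta$.

For (3.4), one standard deviation of $\theta$ is at most $2^{-(j+k)/2}$. The same chain of steps therefore gives the bound with
$$
\omega_n=\max_{l\le d}\ \sup_{u\in\mathbb R}\int\eta\big(2^{n/2}|y_l-u|\big)\,dG(y).
$$
The marginal distribution functions of $G$ are uniformly continuous. Hence $\limsup_n\omega_n\le\eta(R)$ for every $R$. ∎

**Remark 3.1.** Equation (3.3) is the familiar decomposition of an expected Bregman divergence about the mean; see Banerjee et al. (2005). Together with (3.2), it says that each refinement gains an amount comparable to $a_{j,k}$ at a suitably placed observation. By (3.4), a Pythagorean loss charges the remaining data only $o(a_{j,k})$ for that refinement. ⋄

## 4 Unboundedness of Pythagorean Losses

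We work under the following condition.

**(A)** Either $d\ge2$ and $L$ is regular, or $d=1$ and $L$ is Pythagorean of order $1$.

A *staircase* is an infinite sequence of indices $(j,k)$ that starts at $(0,0)$ and increases one coordinate by one at each step. The main point is that the gains in Remark 3.1 cannot be summable along every staircase.

**Lemma 4.1.** *Under* (A) *there is a staircase along which $\sum a_{j,k}=\infty$.*

*Proof.* Define $\tilde U_j$ and $\tilde\theta_{j,k}$ from an independent copy of $(\xi_i)$ and the same $(\zeta_i)$. Then $\tilde\theta_{0,k}=\theta_{0,k}$. Applying (3.3) $j$ times and using (3.2),
$$
\mathbb E D(\theta_{j,k},\tilde\theta_{j,k})\ge c\sum_{i<j}a_{i,k}.\tag{4.1}
$$

*The case $d\ge2$.* Suppose that every staircase has a finite sum. Then $a_{i,K}\to0$ as $K\to\infty$, for each $i$. For $K>k$, join the two parameters in (4.1) by the route
$$
\theta_{j,k}\to\theta_{j,K}\to\theta_{0,K}=\tilde\theta_{0,K}\to\tilde\theta_{j,K}\to\tilde\theta_{j,k}.
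$$
By (3.2) and the triangle inequality for $\Delta$, the left side of (4.1) is at most $2C\{\sum_{l\ge k}a_{j,l}+\sum_{i<j}a_{i,K}\}$. Letting $K\to\infty$ gives the first inequality below, and exchanging the two coordinates gives the second:
$$
\sum_{i<j}a_{i,k}\le C\sum_{l\ge k}a_{j,l},\qquad \sum_{l<k}a_{j,l}\le C\sum_{i\ge j}a_{i,k}.
$$
Use the first with $k=0$, and then the second. For all $j\ge1$ and $k\ge0$ we get
$$
0<a_{0,0}\le C\sum_{l\ge0}a_{j,l}\le C^2\sum_{i\ge j}a_{i,k}+C\sum_{l\ge k}a_{j,l}.
$$
Thus from every such $(j,k)$ there starts a finite horizontal or vertical segment whose sum exceeds a fixed positive number. Placing such segments one after another produces a staircase with infinite sum, a contradiction.

*The case $d=1$.* Here the constants may also depend on $\sup_R R\,\eta(R)$. Fix $n\ge1$, put $\sigma=2^{-n}$, and write $m(w)$ for $m$ at the parameter with mean $w$ and standard deviation $\sigma$. The density $p$ of $U_n$ is centred normal with variance in $[3/4,1]$. For $t\ge0$ and all $w$,
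$$
p(w-t)\,\mathbb P(\tilde U_n>w)\le\frac{Cp(w)}{1+t}.\tag{4.2}
$$
For $w\le0$ this follows from $p(w-t)\le p(w)e^{-t^2/2}$. For $w>0$ it follows from $\mathbb P(\tilde U_n>w)\le Cp(w)/(1+w)$ and $p(w-t)\le C/(1+|w-t|)$.

On the event $\tilde U_n>U_n$, move the mean from $U_n$ to $\tilde U_n$ through the points $W_i=U_n+i\sigma$. For standard normal $Z$ we have $\mathbb E\,\eta(|Z-i|)\le C/(1+i)$. So on this event Lemma 3.1(b) gives
$$
D(\theta_{n,0},\tilde\theta_{n,0})\le C\sum_{i\ge0}\frac{m(W_i)\,\mathbf 1\{W_i<\tilde U_n\}}{1+i}.
$$
By (4.2), the $i$th numerator has expectation at most $Ca_{n,0}/(1+i\sigma)$. The event $\tilde U_n<U_n$ is handled in the same way. Together with (4.1) this yields
$$
c\,a_{0,0}\le Ca_{n,0}\sum_{i\ge0}\frac1{(1+i)(1+i2^{-n})}\le Cn\,a_{n,0}.
$$
Hence $\sum_na_{n,0}$ diverges. ∎

**Theorem 4.1.** *Assume* (A). *There is a constant $C_0$, depending only on $d$ and on upper bounds for the numbers $\eta_r(0)$, with the following property. If $G$ has a density and $C_0\eta_3(\infty)<\varepsilon<1$, then*
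$$
\inf_{x\in\mathbb R^d}\ \inf_{\theta\in\Theta}M_{(1-\varepsilon)G+\varepsilon\delta_x}(\theta)=-\infty .\tag{4.3}
$$
*Consequently*
$$
\varepsilon^*(G)\le C_0\,\eta_3(\infty).\tag{4.4}
$$
*If $L$ is Pythagorean, then $\varepsilon^*(G)=0$. In that case (4.3) also holds with $\varepsilon=1/(n+1)$ for the empirical distribution of Lebesgue-almost every sample of size $n$.*

*Proof.* Suppose that the infimum is at least $-B$. Integrating over $x$ with respect to $F_\theta$ gives
$$
\varepsilon D(\theta,\theta_0)\le B+|M_G(\theta)|\qquad\text{for all }\theta .
$$
Let $\theta^{(i)}$ and $a^{(i)}$ be the successive values of $\theta_{j,k}$ and $a_{j,k}$ along the staircase of Lemma 4.1. Put $\theta=\theta^{(N)}$ and take expectations. By (3.2)–(3.4),
$$
c\,\varepsilon\sum_{i<N}a^{(i)}\le B+C\sum_{i<N}\omega_i\,a^{(i)} .
$$
The sum on the left diverges, so $c\varepsilon\le C\eta_3(\infty)$. This proves (4.3) with $C_0=C/c$.

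By Lemma 3.1(b), $\Delta(\theta_0,\cdot)$ is bounded on compact sets. On such a set all objectives are therefore uniformly bounded. By (4.3), no compact set can contain a minimizer for every $x$, and (4.4) follows.

Finally, let $L$ be Pythagorean. The samples for which the infimum in (4.3) is at least $-B$ form a coanalytic, hence Lebesgue measurable, set. If this set had positive measure, we could draw a sample uniformly from a subset of finite positive measure. The expected empirical distribution would have a density and would violate (4.3). So the set is null for every integer $B$. ∎

For an invariant loss no added point is needed.

**Theorem 4.2.** *Assume* (A), *and let $L$ be Pythagorean and affine invariant. Then the objective is unbounded below for every sample $X_1,\dots,X_n$.*

*Proof.* Let $b$ be the degree and put $h=2^{-b}$. Since $m(T\theta)=|\det T|^bm(\theta)$, we have $a_{j,k}=h^{j+k}m(\theta_0)$. Lemma 4.1 forces $h\ge1$.

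Write $[u,\sigma]$ for the parameter with mean $ue_1$ and covariance $\operatorname{diag}(\sigma^2,1,\dots,1)$. Let $T_x(y)=y-\frac12(y_1-x_1)e_1$, a map that fixes $x$. We claim that, for some $x$ and some $\theta=[u,\sigma]$,
$$
\gamma:=L(x,\theta)-L(x,T_x\theta)>0.\tag{4.5}
$$
If not, then for all $x,u,\sigma$ and $k$,
$$
L(x,[u,\sigma])\ge L(x,T_x^{-k}[u,\sigma])=L\big(x,[x_1+2^k(u-x_1),\,2^k\sigma]\big).\tag{4.6}
$$

Suppose first that $h>1$. Then $m([0,2^k])=h^{-k}m(\theta_0)$, so by Lemma 3.1(b) the functions $L_{[0,2^k]}$ converge uniformly to some $L_\infty$. For fixed $x,u,\sigma$, the last parameter in (4.6) stays within a bounded distance of $[0,2^k]$. Letting $k\to\infty$ therefore gives $L_\theta\ge L_\infty$ for each $\theta=[u,\sigma]$. On the other hand,
$$
\int(L_\infty-L_\theta)\,dF_\theta=\lim_kD(\theta,[0,2^k])\ge0 .
$$
So all these $L_\theta$ equal $L_\infty$ almost everywhere, contradicting Fisher consistency.

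Suppose next that $h=1$, so that $m$ is constant. Draw $x$ from $F_{\theta_{k,0}}$, and write $x_1=U_k+2^{-k}Z$. Both $x_1$ and $Z$ are standard normal. By (4.6) and Lemma 3.1(b),
$$
L(x,\theta_0)-L(x,\theta_{k,0})\le\Delta(\theta_0,[x_1-Z,1])\le Cm\,(1+|x_1-Z|).
$$
Thus $\mathbb E D(\theta_{k,0},\theta_0)$ is bounded in $k$. But (3.2) and (3.3) show that it is at least $ckm$. This contradiction establishes (4.5).

By invariance we may apply a rigid motion to the sample. Arrange that $X_1=x$ and that every $X_i\ne x$ has first coordinate different from $x_1$. For those points $|T_x^{-k}X_i|\to\infty$. As $L$ is Pythagorean, the sample objective $M_n$ satisfies
$$
M_n(T_x^{k+1}\theta)-M_n(T_x^k\theta)=\frac{h^k}{n}\sum_{i=1}^n\big\{L(T_x^{-k}X_i,T_x\theta)-L(T_x^{-k}X_i,\theta)\big\}\le h^k\Big(-\frac\gamma n+o(1)\Big).
$$
Since $h\ge1$, summing over $k$ completes the proof. ∎

**Remark 4.1.** The linear order in (4.4) cannot be improved. For $1\le\kappa\le2$, the Bregman–Hölder score of Kanamori and Fujisawa (2014) is, up to a positive factor,
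$$
L(x,\theta)=(\det\Sigma)^{-\kappa\alpha/(2+2\alpha)}\big\{q-e^{-\alpha|x|_\theta^2/2}\big\},\qquad q=(1-1/\kappa)(1+\alpha)^{-d/2}.
$$
The constants in Proposition 2.1 are uniform in $\kappa$, by compactness. Hence $\eta_r(0)=O(1)$ and $\eta_3(\infty)=O(q)$ as $\kappa\downarrow1$.

On the other hand $\varepsilon^*(F_{\theta_0})\ge q$. Indeed, let $\varepsilon<q$ and $G=(1-\varepsilon)F_{\theta_0}+\varepsilon Q$. Then $\int L_{\theta_0}\,dG\le(\varepsilon-1/\kappa)(1+\alpha)^{-d/2}<0$. Any $\theta$ doing at least as well as $\theta_0$ has $\det\Sigma$ bounded above, and satisfies $\int e^{-\alpha|x|_\theta^2/2}dF_{\theta_0}\ge q-\varepsilon$. The last inequality bounds the eigenvalues of $\Sigma$ from below. They are then bounded above as well, and the same inequality bounds $\mu$. ⋄

**Remark 4.2.** The theorems concern averages of a loss in $\theta$ alone. One nuisance parameter removes the obstruction. Following Kanamori and Fujisawa (2015), fit the unnormalized model $wf_\theta$ by the DPD, but restrict $w$ to $[1/2,1]$. The objective is a positive multiple of
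$$
w^\alpha(\det\Sigma)^{-\alpha/2}\Big\{wq_0-\int e^{-\alpha|x|_\theta^2/2}\,dG\Big\},\qquad q_0=\alpha(1+\alpha)^{-1-d/2}.
$$
For $\varepsilon<q_0/2$, comparison with $(w,\theta)=(1-\varepsilon,\theta_0)$ as in Remark 4.1 confines its minimizers to a compact set. On that set the contribution of $Q$ vanishes as $Q$ recedes. The minimizers therefore converge to $(1-\varepsilon,\theta_0)$. ⋄

## 5 A Univariate Estimator Free of Both Defects

Let $d=1$. The proof of Theorem 4.2 shows that an invariant Pythagorean loss can avoid spurious minima only if its degree is positive. This leads to (1.2). We have $\ell(x;\mu,\tau)=\tau^b\rho((x-\mu)/\tau)$, where
$$
\rho(u)=(u^2+\tfrac12)(1+u^2)^{b/2-1}.
$$
With $u=(x-\mu)/\tau$, the derivatives are $\partial_\mu\ell=-\tau^{b-1}\rho'(u)$ and $\partial_\tau\ell=\tau^{b-1}\chi(u)$, where
$$
\rho'(u)=\frac{u(1+b/2+bu^2)}{(1+u^2)^{2-b/2}},\qquad \chi(u)=b\rho(u)-u\rho'(u)=\frac{b/2-(1-b)u^2}{(1+u^2)^{2-b/2}}.\tag{5.1}
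$$
Both functions tend to zero at infinity, and
$$
|\nabla\ell|\le C\{(x-\mu)^2+\tau^2\}^{(b-1)/2}.\tag{5.2}
$$

**Lemma 5.1.** *For all real $u$ and $v$,*
$$
\rho(u)+\rho(v)\ge|u-v|^b,\qquad \rho(u)\le\tfrac12+u^2,\qquad \big|\rho(u)-|u|^b\big|\le\tfrac12 .
$$

*Proof.* Let $0\le u\le v$ and $s=u+v>0$. Put $A=\sqrt{1+u^2}$, $B=\sqrt{1+v^2}$, $w_A=1-1/(2A^2)$ and $w_B=1-1/(2B^2)$. Since $\rho$ is even and $\rho(u)=w_AA^b$, the first inequality reduces to
$$
w_A(A/s)^b+w_B(B/s)^b\ge1 .
$$
If $s\le A$, each term is at least $1/2$. If $s\ge B$, the left side is at least $(w_AA+w_BB)/s$, and $w_AA\ge u$, $w_BB\ge v$. If $A<s<B$, the first term is at least $1/(2B)\ge1-w_B$ and the second is at least $w_B$.

The second inequality follows from $\rho(u)\le A-1/(2A)\le\frac12+\frac34u^2$. In the third, the lower bound is the first inequality with $v=0$. The upper bound follows from the second when $|u|\le1$. When $|u|\ge1$ it follows from $A^b-|u|^b\le A-|u|\le\frac12$. ∎

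**Theorem 5.1.** *For each $b\in(0,1)$ there is a unique $k_b>0$ such that $L(x;\mu,\sigma)=\ell(x;\mu,k_b\sigma)$ is Fisher consistent for $N(\mu,\sigma^2)$. This loss has the following properties.*

1. *It is nonnegative, affine invariant of degree $b$, and Pythagorean of order $1-b$.*
2. *Let $\varepsilon<1/2$. For all large $R$ and all $Q$ carried by $\{|x|_\theta\ge R\}$, the objective at $(1-\varepsilon)F_\theta+\varepsilon Q$ has global minimizers. All of them lie within $C_{b,\varepsilon}R^{b-1}$ of $\theta$.*
3. *Its breakdown point at every normal distribution is positive. It is at least $1/2-\beta_b$, where $\beta_b=b\{C_1+\frac12\log(1/b)\}$ and $C_1$ is an absolute constant.*
4. *Under normal sampling, global minimizers almost surely exist for all large $n$. They are consistent and asymptotically normal, and their efficiencies for $\mu$ and $\sigma$ tend to one as $b\to0$.*

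*Proof.* Invariance is clear, so we take the true distribution to be the standard normal $\Phi$, with density $\varphi$ and $Z\sim\Phi$. Extend $\ell$ continuously to the closed half-plane $H=\{(\mu,\tau):\tau\ge0\}$ by $\ell(x;\mu,0)=|x-\mu|^b$. Lemma 5.1 gives $|\ell-|x|^b|\le|\mu|^b+\tau^b/2$. Hence
$$
N_G(\mu,\tau)=\int\{\ell(x;\mu,\tau)-|x|^b\}\,dG(x)
$$
is finite and continuous on $H$ for every $G$. For $\tau>0$ it differs from the objective by a constant.

*Fisher consistency.* The function $\ell$ is strictly increasing in $|x-\mu|$. So for each $\tau\ge0$, the unique minimizer of $N_\Phi(\cdot,\tau)$ is $\mu=0$. Next,
$$
\partial_\tau N_\Phi(0,\tau)=\tau^b\int\chi(u)\varphi(\tau u)\,du
$$
is a smooth positive multiple of
$$
I(\tau)=\int\chi(u)\,e^{\tau^2(u_b^2-u^2)/2}\,du,\qquad u_b^2=\frac{b}{2-2b}.
$$
As $\chi(u)$ has the sign of $u_b^2-u^2$, we have $I'(\tau)>0$ for $\tau>0$, and $I(\tau)\to\infty$.

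Let $g(u)=(1+u^2)^{b/2-2}$. The derivative of $u(1+u^2)^{b/2-1}$ is $\{1-(1-b)u^2\}g(u)$, which therefore integrates to zero. Thus $I(0)=(b/2-1)\int g<0$. So $I$ has a unique zero $k_b$, and $t_0=(0,k_b)$ is the unique minimizer of $N_\Phi$ on $H$.

The Hessian at $t_0$ is diagonal by symmetry. Its entries are $k_b^{b-1}\mathbb E\{Z\rho'(Z/k_b)\}>0$ and a positive multiple of $I'(k_b)$. Hence, on each compact subset of $H$,
$$
N_\Phi(t)-N_\Phi(t_0)\ge c\,|t-t_0|^2 .\tag{5.3}
$$
Part 1 now follows from (5.2) and Proposition 2.1.

*Part 2.* Let $G=(1-\varepsilon)\Phi+\varepsilon Q$, with $\varepsilon<1/2$ and $Q$ arbitrary. By Lemma 5.1,
$$
\ell(x;t)+\ell(y;t)\ge|x-y|^b\ge|x|^b-|y|^b .
$$
Integrating over $x\sim Q$ and $y\sim\Phi$ gives
$$
N_G(t)\ge(1-2\varepsilon)\,\mathbb E\,\ell(Z;t)-\mathbb E|Z|^b .
$$
We also have $N_G(0,0)=0$ and
$$
2\ell(x;\mu,\tau)\ge\max\{\tau^b,\ |\mu|^b-|x|^b\}.\tag{5.4}
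$$
So $N_G$ has minimizers in $H$, and they lie in a compact rectangle $K_\varepsilon$ that does not depend on $Q$.

If $Q$ is carried by $\{|x|\ge R\}$ with $R$ large, then (5.2) shows that $N_Q$ is Lipschitz on $K_\varepsilon$ with constant $CR^{b-1}$. Comparing a minimizer $\hat t$ with $t_0$ and using (5.3) gives $|\hat t-t_0|\le CR^{b-1}$. In particular $\hat t$ is an interior point of $H$.

*Part 3.* It remains to keep the minimizers $\hat t=(\hat\mu,\hat\tau)$ away from the boundary for arbitrary $Q$. For $\varepsilon\le1/4$ they lie in $K_{1/4}$, where $N_Q$ is bounded uniformly in $Q$. So (5.3) gives $|\hat t-t_0|^2\le C\varepsilon$, and the breakdown point is positive.

For the explicit bound, fix $\mu$ and put $\tau^2=(1+\mu^2)/b$ and $V=(Z-\mu)/\tau$. Then $\mathbb EV^2=b$. The density of $(Z-\mu)/\sqrt{1+\mu^2}$ is bounded on $[-\frac12,\frac12]$ uniformly in $\mu$. Hence, for an absolute constant $C_1$,
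$$
\mathbb E|V|^b\ge1+b\,\mathbb E\log|V|\ge1+b-\beta_b .
$$
By Lemma 5.1,
$$
N_G(\mu,\tau)-N_G(\mu,0)\le\tau^b\Big\{\frac\varepsilon2+(1-\varepsilon)\Big(\frac12+b-\mathbb E|V|^b\Big)\Big\}\le\tau^b\Big(\varepsilon+\beta_b-\frac12\Big).
$$
Suppose that $\gamma=\frac12-\beta_b-\varepsilon>0$. Since $\tau\ge1$, taking $\mu=\hat\mu$ shows that $N_G(\hat\mu,\hat\tau)\le N_G(\hat\mu,0)-\gamma$. Lemma 5.1 also gives $N_G(\hat\mu,\hat\tau)\ge N_G(\hat\mu,0)-\hat\tau^b/2$. Therefore $\hat\tau^b\ge2\gamma$, whatever $Q$ is.

*Part 4.* By (5.4) the sample objective has minimizers over $H$, and they satisfy $\sum_i\ell(X_i;\hat t)\le\sum_i|X_i|^b$. Using (5.4) again, almost surely they eventually lie in a fixed compact set. The uniform strong law on that set gives $\hat t\to t_0$. Near $t_0$ the loss is smooth with bounded gradient, and its expectation has a nonsingular Hessian at $t_0$. These are the conditions under which Theorem 5.23 of van der Vaart (1998) gives asymptotic normality with the sandwich covariance.

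Put $\psi_1(z)=k_b\rho'(z/k_b)$ and $\psi_2(z)=(2/b)\chi(z/k_b)$. By symmetry the covariance is diagonal, with entries
$$
\frac{\mathbb E\psi_1^2(Z)}{\{\mathbb E Z\psi_1(Z)\}^2}\quad\text{for }\mu,\qquad\frac{\mathbb E\psi_2^2(Z)}{\{\mathbb E(Z^2-1)\psi_2(Z)\}^2}\quad\text{for }\sigma .
$$
For fixed $\tau$, (5.1) shows that $\mathbb E\chi(Z/\tau)<0$ when $b$ is small. Thus $k_b\to\infty$ as $b\to0$. We may write $\psi_2(z)=(1-z^2/c_b)\,g(z/k_b)$, and the equation $\mathbb E\psi_2(Z)=0$ gives
$$
c_b=\frac{\mathbb E Z^2g(Z/k_b)}{\mathbb E g(Z/k_b)}\to1 .
$$
So $\psi_1(z)\to z$ and $\psi_2(z)\to1-z^2$, both dominated by $C(1+z^2)$. The two variances tend to $1$ and $1/2$, which are the information bounds. ∎

**Remark 5.1.** Part 2 builds on an idea of Huber (1984), who showed that an unbounded loss with redescending derivative gives a location estimator with breakdown point $1/2$ when the scale is fixed. The form $\tau^b\rho((x-\mu)/\tau)$ modifies the joint location-scale criterion of Huber (1981), which has degree one. High breakdown and high efficiency are also available from multi-stage procedures such as that of Yohai (1987). The new feature here is that a single additive objective delivers them together with vanishing latent bias in both parameters. ⋄

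## 6 Concluding Remarks

In two or more dimensions, the spurious minima of the LDPD follow from its Pythagorean relation. No other choice of additive loss can remove the former and keep the latter. On the line the two can be separated, provided that outliers are forgotten more slowly than $1/R$. The parameter $b$ in (1.2) allows any polynomial rate short of that limit.

The results concern global minimizers in the normal model. They do not count against local minimizers, such as those produced by the chain algorithm of Kuchibhotla et al. (2019). For $d\ge2$ they show that some device of that kind, or a nuisance parameter as in Remark 4.2, is necessary. Latent bias does not by itself prevent spurious minima, since the bridge divergences with $0<\lambda<1$ have both. Finally, for losses that are not invariant, uniformity in $\theta$ is an assumption of Definition 2.1. For those losses we have shown that one added point causes breakdown, and we have not settled whether uncontaminated samples already fail.

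## References

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. (2005). Clustering with Bregman divergences. *J. Mach. Learn. Res.*, 6:1705–1749.

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85(3):549–559.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23(2):532–569.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.*, 99(9):2053–2081.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Huber, P. J. (1984). Finite sample breakdown of $M$- and $P$-estimators. *Ann. Statist.*, 12(1):119–126.

Jones, M. C., Hjort, N. L., Harris, I. R., and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. *Biometrika*, 88(3):865–873.

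Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli*, 20(4):2278–2304.

Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. *Biometrika*, 102(3):559–572.

Kobayashi, M. (2025). A unified representation of density-power-based divergences reducible to M-estimation. arXiv:2501.16287.

Kuchibhotla, A. K., Mukherjee, S., and Basu, A. (2019). Statistical inference based on bridge divergences. *Ann. Inst. Statist. Math.*, 71(3):627–656. arXiv:1706.05745.

Nikai, S. and Muroya, S. (2026). The $\gamma$-lasso for sparse precision matrix estimation: Existence and finite sample breakdown points. arXiv:2612.18593.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.*, 15(2):642–656.
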